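# Ideal duality in convex conic programming: a classification for irreducible symmetric cones

Claude

*Autonomous unpublished manuscript*

## Abstract

We call the constraint map of a conic program *ideal* if it obeys the duality theorem of linear programming: for every right-hand side and every objective, if one optimal value is finite, then both values agree and both are attained. We determine all ideal maps for the irreducible symmetric cones. A cone of rank $r$ has exactly $2r$ of them, up to row operations and automorphisms of the cone. In semidefinite programming, a map is ideal if and only if its row space or its null space is congruent to the space of traceless matrices supported on a principal block. For the same cones we also characterize the one-sided version of the property. A preliminary result, valid for general closed convex cones, identifies the cones for which the usual relative interior condition is necessary for the primal and dual Farkas lemmas to hold together. For rational data, ideal maps can be recognized in polynomial time over the real semidefinite cone, while recognition is coNP-hard over the product of a Lorentz cone and an orthant.

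**Keywords:** convex conic programming, strong duality, attainment, Farkas lemma, symmetric cones

**2020 MSC:** 90C22, 90C25, 90C46

## 1. Introduction

The duality theorem of linear programming needs no assumption on the data. If the primal or the dual program has a finite value, then both have optimal solutions and the values coincide. Over other convex cones the values may differ or be unattained. Trnovská and Hrdina [1] contrast the "ideal" duality of linear programs with this situation. They collect conditions on the constraint map $A$ alone that make both the primal and the dual Farkas lemma valid [1, Table 1 and Theorem 8]. These conditions say that the null space of $A$ meets the relative interior of the cone, or the row space meets the relative interior of the dual cone. We ask whether they are also necessary, and which maps $A$ recover the whole duality theorem of linear programming, including attainment on both sides.

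Several neighbouring questions have been answered. Shapiro and Nemirovski [2] showed that only for polyhedral cones does feasibility of one program give a zero gap for all $A$, $b$ and $c$. Schurr, Tits and O'Leary [3] fixed $A$ and characterized *universal duality*, a zero gap for all $b$ and $c$. For a proper cone and a surjective $A$ this is equivalent to the interior condition above, and it holds generically. Universal duality does not require attainment. It also counts two infeasible programs as a gap, so even linear programs can lack it.

Attainment has been studied for a single conic system with a varying objective, under the name of uniform LP duality [4]. Pataki [5, 6] characterized these *well-behaved* systems for a class of cones that includes the symmetric ones, through the closedness of a linear image of the cone. Jiang and Sturmfels [7] described the algebraic geometry of the maps under which the semidefinite cone has a non-closed image. These criteria test one system at a time. To our knowledge, the maps that pass the test for every right-hand side have not been determined.

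For irreducible symmetric cones such maps turn out to be very restricted. Consider, for instance, symmetric matrices $A_1,\dots,A_m$ without a common null vector. We prove that all feasible systems $\sum y_iA_i\preceq C$ are well behaved if and only if the image of the semidefinite cone under $X\mapsto(\langle A_i,X\rangle)_i$ is closed and
$$\{X\succeq0\mid\langle A_i,X\rangle=0,\ i=1,\dots,m\}$$
has dimension at most one. From this we obtain the complete list of ideal maps. The proof combines a dimension count with invariance of domain. Its last step is the topological argument behind Barvinok's rank bound [8]; see also Friedland and Loewy [9].

Section 2 fixes the notation and recalls the tools. Section 3 determines the cones for which the interior condition is necessary. Section 4 contains the classification and the complexity results. Two proofs are deferred to the appendix.

## 2. Preliminaries

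### 2.1. Faces and tangent spaces

Let $V$ be a Euclidean space of dimension $n$. As in [1], for a convex cone $K\subseteq V$ we write $K^*$ for the dual cone, $\operatorname{lin}(K)=K-K$ and $\operatorname{sub}(K)=K\cap(-K)$. The programs in [1] depend only on the closure of the cone, so we adopt the following assumption throughout.

**Assumption 1.** $K$ is a closed convex cone and is not a linear subspace.

For $u\in K$ let $F(u)$ be the smallest face of $K$ containing $u$, and put
$$u^\triangle=K^*\cap u^\perp,\qquad \tan(u)=(u^\triangle)^\perp .$$
The set $u^\triangle$ is a face of $K^*$, and $\tan(u)$ is the tangent space of $K$ at $u$. We use the following standard facts [10], in which $L$ is a linear subspace.

- **(p1)** $u\in\operatorname{relint}F(u)$. Hence for $z\in\operatorname{lin}F(u)$ we have $z+\lambda u\in F(u)$ for large $\lambda$.
- **(p2)** If $C\subseteq K$ is convex and $u\in\operatorname{relint}(C)$, then $C\subseteq F(u)$.
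- **(p3)** $u^\triangle=K^*\cap F(u)^\perp$, and so $\operatorname{lin}F(u)\subseteq\tan(u)$.
- **(p4)** $\operatorname{cl}(K+L)=(K^*\cap L^\perp)^*$ and $\operatorname{relint}(K+L)=\operatorname{relint}(K)+L$.

**Definition 1.** A face $F(u)$ is *tight* if $\operatorname{lin}F(u)=\tan(u)$, that is, if $\dim F(u)+\dim u^\triangle=n$. The faces $K$ and $\operatorname{sub}(K)$ are always tight. The cone $K$ is *curved* if it has no other tight face.

Every face of a polyhedral cone is tight. The $p$-order cones with $1<p<\infty$ and $n\ge3$ are curved, because at a nonzero boundary point $F(u)$ is a ray and $\tan(u)$ is a hyperplane.

### 2.2. Primal and dual convex conic programs

Given a linear map $A:V\to\mathbb R^m$ with adjoint $A^T$, and vectors $b\in\mathbb R^m$, $c\in V$, consider
$$p^*=\inf\{\langle c,x\rangle\mid Ax=b,\ x\in K\},\tag{1}$$
$$d^*=\sup\{b^Ty\mid A^Ty+s=c,\ s\in K^*\}.\tag{2}$$
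The optimal solution sets are $\mathcal P^*$ and $\mathcal D^*$. We always write
$$L=\mathcal N(A),\qquad W=\mathcal S(A^T)=L^\perp$$
for the null space and the row space of $A$.

**Definition 2.** The map $A$ is

- *gap-free* if $p^*=d^*$ for all $b,c$ such that (1) or (2) is feasible;
- *primal exact* if $p^*=d^*$ and $\mathcal P^*\ne\emptyset$ for all $b,c$ such that $d^*$ is finite;
- *dual exact* if $p^*=d^*$ and $\mathcal D^*\ne\emptyset$ for all $b,c$ such that $p^*$ is finite;
- *ideal* if it is primal exact and dual exact.

By weak duality an ideal map is gap-free. In the language of [6], primal exactness means that every feasible system $c-A^Ty\in K^*$ is well behaved.

Vectors $b\notin A(V)$ play no role in Definition 2: for them $p^*=+\infty$, and $d^*=+\infty$ whenever (2) is feasible. If $b=Ax_0$, then (1) minimizes $\langle c,x\rangle$ over $(x_0+L)\cap K$, and (2) amounts to minimizing $\langle x_0,s\rangle$ over $(c+W)\cap K^*$. So the four properties depend only on $(K,L)$, and passing to $(K^*,W)$ exchanges primal and dual. We call this *symmetry*.

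We need two known results. Part a) below is Slater's theorem (see [11, Theorem 4.4]). Part b) is [1, Theorem 13]; for a subspace it is elementary linear algebra.

**Theorem 3.** *Let $K$ be any closed convex cone.*

a) *If (1) has a feasible point in $\operatorname{relint}(K)$, then $p^*=d^*$, and $\mathcal D^*\neq\emptyset$ when this value is finite. If (2) has a feasible slack $s\in\operatorname{relint}(K^*)$, then $p^*=d^*$, and $\mathcal P^*\ne\emptyset$ when this value is finite.*

b) *Program (2) has a feasible slack in $\operatorname{relint}(K^*)$ if and only if $\langle c,\cdot\rangle$ is positive on $(L\cap K)\setminus\operatorname{sub}(K)$ and zero on $L\cap\operatorname{sub}(K)$.*

### 2.3. Closedness of the linear image

The image $A(K)$ is closed if and only if $K+L$ is closed. Part b) of the next lemma is a form of Pataki's necessary condition for closedness [5].

**Lemma 4.**

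a) *If $A$ is gap-free or primal exact, then $K+L$ is closed.*

b) *If $K+L$ is closed and $u\in\operatorname{relint}(L\cap K)$, then*
$$\tan(u)\subseteq(K^*\cap W)^\perp\subseteq L+F(u).$$

*Proof.* a) Let $x_0\in\operatorname{cl}(K+L)$, and take $b=Ax_0$, $c=0$. By (p4) we have $d^*=0$. Hence $p^*=0$, so (1) is feasible and $x_0\in K+L$.

b) The first inclusion holds because $K^*\cap W\subseteq u^\triangle$. Let $h\in(K^*\cap W)^\perp$. By (p4) we can write $h=x_1+l_1$ and $-h=x_2+l_2$ with $x_i\in K$, $l_i\in L$. Then $x_1+x_2\in L\cap K\subseteq F(u)$. Since $F(u)$ is a face, $x_1\in F(u)$. ∎

### 2.4. Symmetric cones

A symmetric cone is the cone of squares $K=K^*$ of a Euclidean Jordan algebra $V$, equipped with the trace inner product. It is irreducible when $V$ is simple. The irreducible ones are the Lorentz cones with $n\ge3$, the real, complex and quaternionic semidefinite cones, and one exceptional cone. Our reference is [12].

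Let $e$ be the unit, $r$ the rank and $Q_x$ the quadratic representation. An idempotent $q$ gives the orthogonal Peirce decomposition $V=V_1(q)\oplus V_{1/2}(q)\oplus V_0(q)$, where $V_0(q)=V_1(e-q)$. Put $K_q=K\cap V_1(q)$. The *support* of $u\in K$ is the sum of its spectral idempotents with nonzero eigenvalues.

For the cone $\mathbb S^r_+$ of real semidefinite matrices, $Q_XY=XYX$ and the support of $U$ is the projector onto its range. If $q=\operatorname{diag}(I,0)$, the three Peirce spaces consist of the upper left, off-diagonal and lower right blocks.

- **(j1)** If $u\in K$ has support $q$, then $F(u)=K_q$, $\operatorname{lin}F(u)=V_1(q)$, $u^\triangle=K_{e-q}$, $\tan(u)=V_1(q)\oplus V_{1/2}(q)$ and $\mathcal N(Q_u)=V_1(q)^\perp$.
- **(j2)** $Q_q$ is the orthogonal projection onto $V_1(q)$ and maps $K$ onto $K_q$. For $q\neq0$, the space $V_1(q)$ is a Euclidean Jordan algebra with cone $K_q$. It is simple if $V$ is.
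- **(j3)** $Q_{Q_xy}=Q_xQ_yQ_x$. The maps $Q_x$ with $x\in\operatorname{int}(K)$ are self-adjoint automorphisms of $K$, and every interior point is sent to $e$ by one of them.

If $V$ is simple and $r\ge2$, we also have the following.

- **(j4)** The identity component $\Gamma$ of the automorphism group of the algebra acts transitively on ordered Jordan frames. The idempotents $q$ of rank $k$ form a compact connected manifold $M_k$ with $\dim M_k=\dim V_{1/2}(q)=\delta k(r-k)$, where $\delta\ge1$ is the Peirce constant.
- **(j5)** If $r\ge3$, then $M_1$ is $\mathbb RP^{r-1}$, $\mathbb CP^{r-1}$, $\mathbb HP^{r-1}$ or the Cayley plane. It is not homeomorphic to a sphere, since its mod 2 cohomology is nonzero in the intermediate degree $\delta$ (see [13]).

By (j1) and (j4), irreducible symmetric cones are curved.

## 3. Theorems of alternatives

The primal Farkas lemma asserts, for each $b$, that exactly one of the following holds: (1) is feasible, or some $y$ satisfies $A^Ty\in K^*$ and $b^Ty<0$. The dual lemma asserts, for each $c$, that exactly one of the following holds: (2) is feasible, or some $z\in L\cap K$ satisfies $\langle c,z\rangle<0$. By separation, the first is valid if and only if $K+L$ is closed, and the second if and only if $K^*+W$ is closed.

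The next theorem shows exactly when the sufficient condition of [1, Theorem 8] is necessary for both lemmas to hold.

**Theorem 5.** *Consider the following statements.*

(i) $L\cap\operatorname{relint}(K)\ne\emptyset$ *or* $W\cap\operatorname{relint}(K^*)\ne\emptyset$.

(ii) *$A$ is gap-free.*

(iii) *Both $K+L$ and $K^*+W$ are closed.*

a) *For every $K$ and $A$ we have* (i) ⇒ (ii) ⇒ (iii).

b) *If $K$ is curved, the three statements are equivalent for every $A$.*

c) *If $K$ is not curved, some $A$ satisfies* (ii) *and* (iii) *but not* (i).

*Proof.* a) By symmetry assume that $L$ meets $\operatorname{relint}(K)$. If $b\in A(\operatorname{lin}K)$, then (1) has a feasible point in $\operatorname{relint}(K)$ and Theorem 3 a) applies. Otherwise some $y$ has $A^Ty\in K^\perp$ and $b^Ty>0$. Then (1) is infeasible, and (2) is unbounded if it is feasible. This proves (ii). Lemma 4 a) and symmetry give (ii) ⇒ (iii).

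b) Assume (iii). Take $u\in\operatorname{relint}(L\cap K)$ and $w\in\operatorname{relint}(W\cap K^*)$. Let $F=F(u)$, and let $G$ be the smallest face of $K^*$ containing $w$. Since $w\in u^\triangle$, we have $G\subseteq u^\triangle$, and so
$$\operatorname{lin}(F)\subseteq\tan(u)\subseteq G^\perp.\tag{3}$$
Lemma 4 b), applied to $(K,L)$ and to $(K^*,W)$, gives
$$G^\perp\subseteq L+F,\qquad F^\perp\subseteq W+G.$$
Taking orthogonal complements in the second inclusion yields $L\cap G^\perp\subseteq\operatorname{lin}(F)$.

Now write $h\in G^\perp$ as $l+x$ with $l\in L$ and $x\in F$. Then $l\in L\cap G^\perp$, hence $h\in\operatorname{lin}(F)$. Thus the three spaces in (3) coincide and $F$ is tight.

Since $K$ is curved, two cases remain. If $F=K$, then $u\in\operatorname{relint}(K)$. If $F=\operatorname{sub}(K)$, then $\operatorname{lin}(G)=\operatorname{sub}(K)^\perp=\operatorname{lin}(K^*)$, so $G=K^*$ and $w\in\operatorname{relint}(K^*)$.

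c) Let $F=F(u)$ be a tight face other than $K$ and $\operatorname{sub}(K)$. Put $G=u^\triangle$ and take $w\in\operatorname{relint}(G)$. Then $V=\operatorname{lin}(F)\oplus\operatorname{lin}(G)$ orthogonally. Since $F\neq\operatorname{sub}(K)$, the vector $u$ is not orthogonal to $K^*$. Also $w$ is not orthogonal to $K$, for otherwise $K\subseteq G^\perp=\operatorname{lin}(F)$ and $F=K$. Choose $A$ with
$$L=\mathbb Ru\oplus(\operatorname{lin}(G)\cap w^\perp),\qquad W=\mathbb Rw\oplus(\operatorname{lin}(F)\cap u^\perp).$$
By (p1), $K+L$ contains $\operatorname{lin}(F)+L=w^\perp$, and likewise $K^*+W$ contains $u^\perp$. Therefore
$$K+L=\{x\mid\langle w,x\rangle\ge0\},\qquad K^*+W=\{s\mid\langle u,s\rangle\ge0\}.$$
So (iii) holds. Neither half-space has the origin in its interior, so (i) fails by (p4).

To prove (ii), we may assume by symmetry that (1) has a feasible point $x_0$.

- If $\langle w,x_0\rangle>0$ or $\langle u,c\rangle>0$, then (p4) and Theorem 3 a) give $p^*=d^*$.
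- If $\langle u,c\rangle<0$, then $p^*=d^*=-\infty$.
- If both products vanish, then (2) has a feasible slack $s$, and $\langle u,s\rangle=0$. Thus $s\in G$, while $x_0\in K\cap w^\perp\subseteq G^\perp$. Hence $\langle x_0,s\rangle=0$ and $p^*=d^*$. ∎

**Remark 6.** Let $K$ be proper and curved, and let $A$ be surjective. If some data make both programs infeasible, then (i) fails. By Theorem 5, other data then give a gap although one of the programs is feasible. For such cones, universal duality in the sense of [3] is therefore unchanged if the doubly infeasible instances are disregarded.

## 4. Ideal duality

### 4.1. A criterion for exactness

We first express primal exactness through the recession directions of (1). The criterion is a counterpart, with $c$ varying, of Pataki's characterization of a single well-behaved system [6, Theorem 1]. Its hypotheses hold for every symmetric cone by (j1) and (j2), since there $K+\tan(u)=K_{e-q}\oplus\tan(u)$.

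**Theorem 7.** *Suppose that every face of $K$ is exposed and that $K+\tan(u)$ is closed for every $u\in K$. Then $A$ is primal exact if and only if*
$$\tan(u)\subseteq L+\operatorname{lin}F(u)\quad\text{for all }u\in L\cap K.\tag{T}$$

*Proof.* Let $A$ be primal exact, $u\in L\cap K$ and $h\in\tan(u)$. Choose $c\in K^*$ with $K\cap c^\perp=F(u)$, and put $b=Ah$. Program (2) is feasible, and each feasible slack satisfies $\langle s,u\rangle=\langle c,u\rangle=0$. Thus $c,s\in u^\triangle$ and $b^Ty=\langle h,c-s\rangle=0$, so $d^*=0$. An optimal solution $x$ of (1) then lies in $K\cap c^\perp=F(u)$, and $h-x\in L$. This proves (T).

Conversely, assume (T) and let $d^*$ be finite. Replacing $c$ by a feasible slack shifts both optimal values by the same constant, so we may assume $c\in K^*$. Take $u\in\operatorname{relint}(L\cap K\cap c^\perp)$ and put $\hat K=K+\tan(u)$. This cone is closed, with $\hat K^*=u^\triangle$ and $\operatorname{sub}(\hat K)=\tan(u)$. All feasible slacks, including $c$, lie in $u^\triangle$. So replacing $K$ by $\hat K$ does not change (2), and $c$ is orthogonal to $\tan(u)$.

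We claim that
$$\text{for each }z\in\hat K\text{ there is }x\in K\text{ with }x-z\in L\cap\tan(u).\tag{4}$$
By (T), write $z=x_1+l+x_2$ with $x_1\in K$, $l\in L$, $x_2\in\operatorname{lin}F(u)$ and $l+x_2\in\tan(u)$. Then $l\in\tan(u)$ by (p3). By (p1), the point $x=x_1+x_2+\lambda u$ has the required properties for large $\lambda$. Note that (4) gives $Ax=Az$ and $\langle c,x\rangle=\langle c,z\rangle$.

Suppose that $z\in L\cap\hat K$ and $\langle c,z\rangle\le0$. The point $x$ from (4) lies in $L\cap K\cap c^\perp\subseteq F(u)$, so $z\in\tan(u)=\operatorname{sub}(\hat K)$. By Theorem 3 b), program (2) has a feasible slack in $\operatorname{relint}(\hat K^*)$. By Theorem 3 a), some $z\in\hat K$ satisfies $Az=b$ and $\langle c,z\rangle=d^*$. Now (4) provides a feasible point of (1) with value $d^*$. ∎

### 4.2. Irreducible symmetric cones

For a symmetric cone we can take orthogonal complements in (T) and use (j1). The condition becomes: for every $u\in L\cap K$ with support $q$,
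$$a\in W,\quad Q_ua=0\quad\Longrightarrow\quad a\in V_0(q).\tag{5}$$
For matrices this says that $UYU=0$ implies $UY=0$ for all $Y\in W$.

The next lemma lets us move between $V$ and its Peirce subalgebras. It is proved in the appendix.

**Lemma 8.** *Let $K$ be symmetric, let $f\ne0$ be an idempotent, and put $L_f=L\cap V_1(f)$.*

a) *If $L$ satisfies* (T) *in $V$, then $L_f$ satisfies* (T) *in $V_1(f)$.*

b) *If $W\subseteq V_1(f)$, the converse holds too.*

The main step of the classification is the following.

**Lemma 9.** *Let $K$ be an irreducible symmetric cone. If $L$ satisfies* (T) *and $\dim(L\cap K)\ge2$, then $L$ contains a primitive idempotent.*

*Proof.* Suppose that $L\cap K$ has no element of rank one.

*Step 1: reduction.* Choose an idempotent $f$ of least rank with $\dim(L\cap K_f)\ge2$. By Lemma 8 a) and (j2), we may replace $V$ and $L$ by $V_1(f)$ and $L_f$. Then $r\ge2$, and $L$ meets each proper face of $K$ in at most a ray.

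By (p2), a relative interior point of $L\cap K$ must now lie in $\operatorname{int}(K)$. All our assumptions are invariant under automorphisms of $K$, so by (j3) we may assume $e\in L$.

Put $\ell=\dim L\ge2$, and let $\Sigma$ be the set of singular elements of $L\cap K$ with trace one. It is the relative boundary of a compact convex set of dimension $\ell-1$, so it is homeomorphic to the sphere $S^{\ell-2}$. Let $\sigma(u)$ denote the support of $u\in\Sigma$.

*Step 2: a lower bound on $\ell$.* Let $u\in\Sigma$ have rank $j$ and support $q$. Since $u\in\operatorname{relint}(K_q)$, the ray $L\cap K_q$ spans $L\cap V_1(q)$. Thus $L\cap V_1(q)=\mathbb Ru$. In particular, $\sigma$ is injective on $\Sigma$.

The orthogonal projection of $L\cap\tan(u)$ to $V_{1/2}(q)$ has kernel $\mathbb Ru$, and it is surjective by (T). Hence $\dim(L\cap\tan(u))=1+\delta j(r-j)$. As $e\in L\setminus\tan(u)$, we obtain
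$$\delta j(r-j)\le\ell-2.\tag{6}$$
If equality holds, then $L=\mathbb Re\oplus(L\cap\tan(u))$.

*Step 3: an upper bound on $\ell$.* Let $k$ be the largest rank on $\Sigma$, and let $\Sigma_k$ be the set of points of that rank. It is open in $\Sigma$. On $\Sigma_k$ the nonzero eigenvalues are locally bounded away from zero, so $\sigma:\Sigma_k\to M_k$ is continuous.

This map is also injective. Invariance of domain [13, Theorem 2B.3] therefore gives $\ell-2\le\dim M_k=\delta k(r-k)$. Together with (6),
$$\ell-2=\delta k(r-k).\tag{7}$$
By invariance of domain again, $\sigma(\Sigma_k)$ is open in $M_k$.

*Step 4: $k=r-1$.* Let $x\in L$ and $u\in\Sigma_k$. By (7) and Step 2, $x=\lambda e+h$ with $h$ orthogonal to $V_0(\sigma(u))$. Hence $\langle x,g\rangle=\lambda$ for every primitive idempotent $g\in V_0(\sigma(u))$.

Suppose that $k\le r-2$. Fix $q\in\sigma(\Sigma_k)$ and orthogonal primitive idempotents $g_1,g_2\in V_0(q)$. For $\gamma\in\Gamma$ near the identity we have $\gamma q\in\sigma(\Sigma_k)$, and therefore
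$$\langle x,\gamma g_1\rangle=\langle x,\gamma g_2\rangle.$$
Both sides are real analytic on the connected group $\Gamma$, so the equality holds for all $\gamma\in\Gamma$. By (j4) we can send $g_1,g_2$ to any two members of a Jordan frame diagonalizing $x$. Thus all eigenvalues of $x$ are equal. This gives $L=\mathbb Re$, contradicting $\ell\ge2$.

*Step 5: conclusion.* We now have $k=r-1$ and $\ell-2=\delta(r-1)$. For $2\le j\le r-2$ we have $j(r-j)>r-1$, so (6) excludes these ranks from $\Sigma$. Rank one is excluded by assumption. Hence $\Sigma=\Sigma_{r-1}$ and $r\ge3$.

The set $\sigma(\Sigma)$ is compact and open in the connected manifold $M_{r-1}$, so it is all of $M_{r-1}$. Then $u\mapsto e-\sigma(u)$ is a homeomorphism of the sphere $\Sigma$ onto $M_1$. This contradicts (j5). ∎

We can now characterize one-sided exactness. In the semidefinite case, the idempotent $f$ below projects onto the orthogonal complement of the common null space of the constraint matrices.

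**Theorem 10.** *Let $K$ be an irreducible symmetric cone, and let $f$ be an idempotent of least rank with $W\subseteq V_1(f)$. Then $A$ is primal exact if and only if*
$$A(K)\text{ is closed}\quad\text{and}\quad\dim(L\cap K_f)\le1.$$

*Proof.* If $A=0$, then (T) and both stated conditions hold. So let $f\ne0$. By Theorem 7 and Lemma 8, $A$ is primal exact if and only if $L_f$ satisfies (T) in $V_1(f)$. The orthogonal complement of $L_f$ in $V_1(f)$ is $W$.

Let $A$ be primal exact. Then $A(K)$ is closed by Lemma 4 a). If $\dim(L\cap K_f)\ge2$, Lemma 9 gives a primitive idempotent $g\in L_f$. Since $V_1(g)=\mathbb Rg$ is orthogonal to $W$, we have $Q_ga=0$ for all $a\in W$. Condition (5) in $V_1(f)$ then yields $W\subseteq V_1(f-g)$, contrary to the choice of $f$.

Conversely, assume the two conditions. Since $A=AQ_f$, the set $A(K_f)=A(K)$ is closed, and so is $K_f+L_f$. Every nonzero point of $L\cap K_f$ lies in its relative interior, so Lemma 4 b), applied in $V_1(f)$, gives the inclusion in (T) at these points. At $u=0$ it holds because $\tan(0)=\{0\}$. ∎

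For nonzero $v\in K$ define
$$Z(v)=\operatorname{lin}F(v)\cap v^\perp .$$
If $v=\operatorname{diag}(I_k,0)\in\mathbb S^r_+$, this is the space of traceless matrices supported on the leading $k\times k$ block.

**Theorem 11.** *Let $K$ be an irreducible symmetric cone of rank $r$. The map $A$ is ideal if and only if*
$$\mathcal S(A^T)=Z(v)\quad\text{or}\quad\mathcal N(A)=Z(v)$$
*for some nonzero $v\in K$. The null spaces of ideal maps form exactly $2r$ orbits under the automorphism group of $K$.*

*Proof.* Let $A$ be ideal. It is gap-free and $K$ is curved, so by Theorem 5 either $L$ or $W$ meets $\operatorname{int}(K)$. By symmetry assume that $x\in L\cap\operatorname{int}(K)$.

If $W=\{0\}$, then $W=Z(g)$ for any primitive idempotent $g$. Otherwise take $f$ as in Theorem 10 and put $v=Q_fx$. Then $v\in L\cap\operatorname{relint}(K_f)$, so $L\cap K_f$ spans $L_f$. Theorem 10 gives $L_f=\mathbb Rv$, and hence $W=V_1(f)\cap v^\perp=Z(v)$.

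Conversely, by symmetry it suffices to treat $W=Z(v)$. Let $f$ be the support of $v$. Then $W\subseteq V_1(f)$ and $L_f=\mathbb Rv$. This line satisfies (T) in $V_1(f)$, because $\operatorname{lin}F(v)=V_1(f)$. By Lemma 8 b) and Theorem 7, $A$ is primal exact. Moreover $W\cap K=\{0\}$, so $W$ also satisfies (T), and $A$ is dual exact.

It remains to count the orbits. Let $v$ have support $f$ and put $z=v^{1/2}+e-f$. The automorphism $Q_z$ is self-adjoint, preserves $V_1(f)$ and sends $f$ to $v$. Hence it maps $Z(v)$ onto $Z(f)$. By (j4), the orbit of $Z(f)$ depends only on the rank of $f$, and different ranks give different dimensions.

The spaces $Z(v)$ thus lie in $r$ orbits. So do their orthogonal complements, since the automorphism group of $K$ is closed under adjoints. The two families are disjoint, because $Z(v)$ misses $\operatorname{int}(K)$ while $Z(v)^\perp$ contains $v+e-f$. Finally, automorphisms of $K$ preserve the property of being ideal. ∎

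**Table 1.** All ideal maps for the real semidefinite and Lorentz cones, up to row operations and automorphisms of the cone. Here $1\le k\le r$.

| Cone | What $Ax=b$ prescribes | $\operatorname{rank}(A)$ |
|---|---|---|
| $\mathbb S^r_+$, type I | the leading $k\times k$ block, up to adding a multiple of $I_k$ | $\binom{k+1}2-1$ |
| $\mathbb S^r_+$, type II | the trace of that block and all entries outside it | $\binom{r+1}2-\binom{k+1}2+1$ |
| $\{x_0\ge\lVert\bar x\rVert\}$, $n\ge3$ | nothing; or $x_0$; or $\bar x$; or all of $x$ | $0$; $1$; $n-1$; $n$ |

Unlike universal duality, ideal duality is therefore exceptional.

**Corollary 12.** *Let $K$ be an irreducible symmetric cone.*

a) *If $2\le m\le n-2$, the ideal maps $V\to\mathbb R^m$ form a set of measure zero.*

b) *Suppose that $L$ meets $\operatorname{int}(K)$ and $W$ is not of the form $Z(v)$. Then for some $b,c$, program (1) is strictly feasible and has a finite value that is not attained.*

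*Proof.* a) Almost every map is surjective, and then $\dim L$ and $\dim W$ lie between $2$ and $n-2$. If one of these spaces equals $Z(v)$, then $v\notin\operatorname{int}(K)$, so the determinant vanishes on that space. This defines a proper algebraic subset of the Grassmannian.

b) The map is not ideal by Theorem 11, since $L\ne Z(v)$ as well. Program (1) is strictly feasible for every $b\in A(V)$, so by Theorem 3 a) only primal attainment can fail. ∎

**Example 13.** Let $K=\mathbb S^3_+$. The single constraint $X_{11}-X_{22}=b_1$ satisfies condition (i) of Theorem 5, but it is not ideal. For $b_1=1$, the objective $X_{11}+X_{22}-2X_{12}$ tends to zero along $X=xx^T$ with $x=(\sqrt{t+1},\sqrt t,0)^T$, $t\to\infty$. The value zero would force $X_{11}=X_{22}$.

Adding the constraint $X_{12}=b_2$ gives an ideal map, of type I with $k=2$.

Now add $X_{33}=b_3$ as well. Then $A(K)=\mathbb R^2\times\mathbb R_+$ and $L\cap K=\mathbb R_+\operatorname{diag}(1,1,0)$, so the map is primal exact by Theorem 10. It is not dual exact: for $b=0$ and the objective $X_{13}$, we have $p^*=0$ and (2) is infeasible. In fact, Table 1 shows that no map of rank three on $\mathbb S^3$ is ideal.

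### 4.3. Recognizing ideal maps

Theorem 11 reduces a statement about all $b$ and $c$ to linear algebra. Unless P = NP, no efficient test of this kind exists for reducible cones. The proof is in the appendix.

**Theorem 14.** *For rational $A$, deciding whether $A$ is ideal*

a) *takes polynomial time if $K=\mathbb S^r_+$;*

b) *is coNP-hard if $K$ is the product of one Lorentz cone and a nonnegative orthant, whose dimensions are part of the input.*

## 5. Conclusions

We have shown that the relative interior condition of [1] is necessary for both Farkas lemmas precisely on the curved cones. On irreducible symmetric cones, attainment for all data is far more restrictive. One-sided exactness leaves at most a ray of recession directions in the block on which the constraints act. Two-sided exactness leaves $2r$ maps up to equivalence.

Theorems 5 and 7 apply beyond symmetric cones, but Lemma 9 depends on the manifolds of idempotents. We do not know the corresponding classification for homogeneous or copositive cones.

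## Appendix A. Deferred proofs

*Proof of Lemma 8.* a) Let $u\in L\cap K_f$ have support $q$, so that $V_1(q)\subseteq V_1(f)$. The tangent space of $K_f$ at $u$ is $\tan(u)\cap V_1(f)$. By (T), any $h$ in this space can be written as $l+z$ with $l\in L$ and $z\in V_1(q)$. Then $l=h-z\in L_f$.

b) We verify (5). Let $u\in L\cap K$ have support $q$, and let $a\in W$ satisfy $Q_ua=0$. Since $Q_f$ fixes $W$ pointwise, $v=Q_fu$ lies in $L\cap K_f$. By (j3),
$$Q_va=Q_fQ_uQ_fa=0.$$
Condition (5) in $V_1(f)$ gives $a\in V_1(f-g)$, where $g$ is the support of $v$. Furthermore $\langle u,f-g\rangle=\langle v,f-g\rangle=0$. So the face $u^\triangle$ contains $f-g$, and hence all of $K_{f-g}$. Therefore $a\in\operatorname{lin}(u^\triangle)=V_0(q)$. ∎

*Proof of Theorem 14.* a) By Theorem 11 we must test whether $E=W$ or $E=L$ has the form $Z(v)$. The zero subspace does. A nonzero $Z(v)$ has common null space $\mathcal N(v)$, and the family of all $Z(v)$ is invariant under congruence.

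So for $E\neq\{0\}$, compute the common null space of $E$ and remove it by a rational congruence. This leaves a subspace of some $\mathbb S^k$. Then $E$ has the required form exactly when this subspace is a hyperplane with a definite normal matrix. Gaussian elimination performs all these steps in polynomial time.

b) It is NP-complete to decide whether a graph on $N$ vertices has a cut with at least $\kappa\ge1$ edges [14]. Let $B$ be the oriented edge–vertex incidence matrix, with one zero row appended. By convexity, the maximum of $\lVert Bx\rVert^2$ over $[-1,1]^N$ is four times the size of a maximum cut.

Choose a rational $\rho>0$ of polynomial size with $4(\kappa-1)<\rho^2<4\kappa$. Let $K$ be the product of the Lorentz cone of the appropriate dimension and $\mathbb R^{2N}_+$. Compute a rational $A$ with null space
$$L=\{(\rho t,\,Bx\,;\ t\mathbf 1-x,\ t\mathbf 1+x)\mid t\in\mathbb R,\ x\in\mathbb R^N\}.$$
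The choice $t=1$, $x=0$ gives an interior point of $K$, so $A$ is dual exact by Theorem 3 a). By Theorem 7, $A$ is ideal if and only if (T) holds.

Suppose that every cut has fewer than $\kappa$ edges. Each nonzero $u\in L\cap K$ has $t>0$ and $\lVert Bx\rVert<\rho t$. Its Lorentz component is interior, so $\tan(u)=\operatorname{lin}F(u)$, and (T) holds.

Suppose that some cut has at least $\kappa$ edges. Then some $x\in(-1,1)^N$ has $\lVert Bx\rVert=\rho$. Let $u$ be the corresponding point of $L$ with $t=1$. We have
$$\operatorname{lin}F(u)=\mathbb R(\rho,Bx)\times\mathbb R^{2N},\qquad\tan(u)=(\rho,-Bx)^\perp\times\mathbb R^{2N}.$$
The coordinate belonging to the zero row of $B$ vanishes on $L+\operatorname{lin}F(u)$, but its unit vector lies in $\tan(u)$. So (T) fails.

Thus $A$ is ideal exactly when the graph has no cut with at least $\kappa$ edges. ∎
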